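# Joint Violation Probabilities of AoI and Optimal Arrival Rate Allocation for the Multi-Source Preemptive System with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time applications often need several information streams to be fresh at once. For the multi-source M/G/1/1 bufferless preemptive queue, Zhang et al. expressed the per-source violation probabilities of age of information (AoI) and peak AoI (PAoI) through an inverse Laplace transform. For a common exponential service time, they proved that the min-max allocation of a fixed total arrival rate is a convex problem. This paper allows arbitrary, source-dependent service distributions. Under Poisson arrivals, we derive the joint AoI violation probability for any sources and observation times, bound each marginal by an exponential with best possible distribution-free constants, and prove that the AoIs are negatively associated. The min-max problems for AoI and PAoI are shown to be convex for all service distributions, even for a general stationary arrival stream split independently among the sources. We then study the probability that at least one source violates its AoI threshold. For Poisson arrivals with fixed total rate, the allocations that keep it at most 1% form a convex set, on which it is strictly convex. Some restriction on the level is necessary in general. For a common exponential service time, the complementary probability is log-concave at every level.

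## I. Introduction

In Internet of things (IoT) status update systems, several sensors commonly report to a monitor through one transmitter. The freshness of each stream is measured by the age of information (AoI) [1] and by its peak values (PAoI). Preemption is a standard way to reduce the age. The average AoI of the multi-source preemptive queue was found in [2] for exponential service and in [3] for general service.

Strict age requirements call for distributions. Zhang et al. [4] gave formulas for the per-source violation probabilities in the M/G/1/1 preemptive queue with a common service density, in terms of an inverse Laplace transform (LT). For exponential service, they proved that minimizing the largest violation probability over the arrival rates is a convex problem whose optimum equalizes these probabilities. Jiang and Miyoshi [5] allowed source-dependent service. They obtained the marginal and joint LTs of the AoIs at a common instant and studied the correlation coefficient of two sources. Joint moment generating functions for Markovian models were derived in [6].

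Other work has varied the queueing discipline. Per-source results are available for probabilistic preemption with phase-type [7] and general [8] service, for preemption based on elapsed service time [9], and for the Erlang loss system [10]. Tail bounds and outage exponents have been used to design scheduled systems [11], [12]. For the single-source preemptive queue with Poisson arrivals, deterministic service is known to give the worst *average* AoI for a given mean service time [13], [14].

### A. Motivations and Novelty

The closest works, [4] and [5], leave three questions open.

a) An LT does not show how large the violation probability is at a finite threshold.

b) The convexity proof in [4] differentiates a closed form that is specific to exponential service.

c) A controller that uses all streams fails as soon as one of them is stale. The probability of this event can be much larger than the largest marginal, and it depends on the joint law of the ages. To our knowledge, no convexity result is known for it.

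Our analysis rests on the fact that the service intervals of received updates never overlap. This gives both an exact joint formula and a correlation inequality. Together with an estimate on the number of receptions in a window, the inequality controls the Hessian of the probability in c).

Several tools are borrowed. The series in Theorem 1 is a variable-length version of the avoidance function of Shearer's point process [15]. Theorem 2 uses the exponential tilting of ruin theory [16], and Theorem 3 uses Reimer's inequality [17]. Theorem 4 combines the determinantal renewal process of Macchi [18] with theorems of Gårding [19] and Prékopa [20]. Convexity at high reliability levels has been studied for other chance constraints in [21].

### B. Contributions and Organization

Arrivals are Poisson and service distributions are arbitrary unless stated otherwise. The total rate is fixed in all allocation problems.

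- We give a time-domain formula for joint AoI violations at arbitrary times (Theorem 1). We bound the AoI and PAoI marginals from both sides with optimal constants (Theorem 2), and prove negative association across sources (Theorem 3).
- We remove the exponential assumption from the convexity and equalization results of [4]. The Poisson assumption is relaxed to any stationary stream with independent source labels (Theorem 5).
- Our main result is that the probability that some source violates its threshold is strictly convex in the rates wherever it is at most 1% (Theorem 6). This level does not depend on the number of sources, the load, the thresholds or the service distributions. Its sublevel sets are all convex for common exponential service (Theorem 4), but not in general (Proposition 2).

Section II fixes the model. Sections III and IV treat general and exponential service, and Section V treats rate allocation. Section VI gives numerical values and Section VII concludes. The longer proofs are in the Appendix.

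## II. System Model

There are $N\ge2$ sources, indexed by $i\in\mathcal N=\{1,\dots,N\}$. Source $i$ generates updates according to a Poisson process on $\mathbb R$ of rate $\lambda_i$. Its service times are i.i.d. copies of $S_i\in[0,\infty)$, with distribution function $F_i$ and LT $L_i(z)=\mathbb E e^{-zS_i}$. All these objects are independent. No density or finite moment is assumed. The total rate $\lambda$ is fixed, and we write

$$q_i=\lambda_i/\lambda,\qquad \Lambda=\Big\{\boldsymbol\lambda:\ \lambda_i>0,\ \sum\nolimits_i\lambda_i=\lambda\Big\}.$$

There is no buffer, and each arrival discards the update in service. Denote an update by $(i,t,s)$, its source, generation time and service time. It is received, at time $t+s$, exactly when no update arrives in $(t,t+s)$.

The AoI $\Delta_i(t)$ is the time since the generation of the newest source-$i$ update received by time $t$. The PAoI is its value just before a reception from source $i$. For a compact interval $J$, let $M_i(J)$ count the received updates $(i,t,s)$ with $[t,t+s]\subset J$. Then

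$$\Delta_i(t)>w\iff M_i([t-w,t])=0.\tag{1}$$

**Definition 1** *(Violation probabilities).* The AoI violation probability is $P_i^{\rm A}(w)=\Pr\{\Delta_i(0)>w\}$. The PAoI violation probability $P_i^{\rm P}(p)$ is the rate of received source-$i$ updates whose preceding peak exceeds $p$, divided by the rate of all received source-$i$ updates. Given thresholds $w_i>0$, the *system violation probability* is

$$P_{\rm S}(\boldsymbol\lambda)=\Pr\{\Delta_i(0)>w_i\text{ for some }i\in\mathcal N\}.$$

We write $x_+=\max(x,0)$, $*$ for convolution on $[0,\infty)$, and $\hat h$ for the LT of a function $h$. We set $0^0=1$.

## III. Violation Probabilities in the M/G/1/1 System

### A. Joint Violation Probability of AoI

For each source $i$, choose a finite, possibly empty, family $\mathcal J_i$ of compact intervals. Let $\mathcal B$ be the set of triples $(i,t,s)$ such that $[t,t+s]$ lies in some member of $\mathcal J_i$. Define the measure

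$$\nu(\{i\}\times dt\times ds)=\lambda_i e^{-\lambda s}\,dt\,F_i(ds).$$

**Theorem 1.** *In the multi-source M/G/1/1 bufferless preemptive system, the probability that $\Delta_i(b)>b-a$ for all $i$ and all $[a,b]\in\mathcal J_i$ equals $Z(\infty)$, where $Z$ is the unique bounded solution of*

$$Z(x)=1-\int_{\mathcal B}\mathbf 1\{t+s\le x\}\,Z(t)\,d\nu.\tag{2}$$

*Explicitly,*

$$Z(\infty)=1+\sum_{k\ge1}(-1)^k\int_{\mathcal B^k}\mathbf 1\{t_l+s_l\le t_{l+1},\ 1\le l<k\}\,d\nu^{\otimes k}.\tag{3}$$

*If all the intervals lie in one interval of length $\ell$, the $k$th term has modulus at most $(\lambda\ell)^k/k!$.*

*Proof:* Appendix A.

**Corollary 1.** *Let $\Sigma_k$ be the sum of $k$ independent copies of $S_i$, and let $T_i$ have law $e^{-\lambda s}F_i(ds)/L_i(\lambda)$. Then*

$$P_i^{\rm A}(w)=1+\sum_{k\ge1}\frac{(-\lambda_i)^k}{k!}\,\mathbb E\big[e^{-\lambda\Sigma_k}(w-\Sigma_k)_+^k\big],\qquad P_i^{\rm P}(p)=\mathbb E P_i^{\rm A}(p-T_i).\tag{4}$$

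*Proof:* Appendix A.

*Remark 1.* Corollary 1 carries out the inversion left in [4, Theorems 1 and 2]. The joint LT in [5] concerns one observation time and is a sum of $N!$ terms in $N$ transform variables. Equation (2) is a scalar equation for any number of sources and observation times.

### B. Sharp Bounds for AoI and PAoI

For $0<q<1$, let $\bar\kappa(q)\in(0,1)$ solve $\bar\kappa e^{1-\bar\kappa}=q$, and put

$$C^{\rm A}(q)=\frac1{1-\bar\kappa(q)},\qquad C^{\rm P}(q)=\frac{e^{\bar\kappa(q)}}{1-\bar\kappa(q)}.$$

**Theorem 2.** *In the M/G/1/1 system, the equation $\theta=\lambda_iL_i(\lambda-\theta)$ has a unique root $\theta_i\in(0,\lambda)$. For all $w,p\ge0$,*

$$e^{-\theta_iw}\le P_i^{\rm A}(w)\le C^{\rm A}(q_i)e^{-\theta_iw},\qquad e^{-\theta_ip}\le P_i^{\rm P}(p)\le C^{\rm P}(q_i)e^{-\theta_ip}.\tag{5}$$

*For each $q_i$, these are the best constants valid for all service distributions. The lower bounds are attained at threshold zero. The upper bounds are asymptotically exact at large thresholds when $S_i\equiv1/\lambda$.*

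*Proof:* Appendix B.

**Proposition 1.** *Suppose that $\mathbb E(x-S_i)_+\le\mathbb E(x-S_i')_+$ for all $x\ge0$. Then replacing $S_i$ by $S_i'$ does not increase $P_i^{\rm A}(w)$, for any $w$ and any allocation.*

*Proof:* Appendix C.

*Remark 2.* By Jensen's inequality, deterministic service is the worst for a given mean at every threshold. This strengthens the comparison of averages in [13], [14]. The exponential law of mean $1/\mu$ and the uniform law on $[0,2/\mu]$ also satisfy the hypothesis, with $S_i'$ exponential, because their distribution functions cross once and their means agree. This explains the advantage of exponential service seen numerically in [4].

### C. Dependence Among the Sources

**Theorem 3.** *In the M/G/1/1 system, let $\mathcal I,\mathcal I'\subset\mathcal N$ be disjoint. Let $X$ and $X'$ be finite vectors of counts $M_i(J)$, with $i\in\mathcal I$ and $i\in\mathcal I'$ respectively, over arbitrary intervals. For all bounded, Borel, coordinatewise nondecreasing $f$ and $g$,*

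$$\operatorname{Cov}\big(f(X),g(X')\big)\le0.$$

*The same holds for vectors of ages $\Delta_i(t)$ at arbitrary times. In particular, $\Delta_1(0),\dots,\Delta_N(0)$ are negatively associated.*

*Proof:* Appendix D.

Let $\sigma(\boldsymbol\lambda)=\sum_iP_i^{\rm A}(w_i)$. Repeated use of Theorem 3, together with the union bound, gives

$$1-e^{-\sigma}\le1-\prod\nolimits_i\big(1-P_i^{\rm A}(w_i)\big)\le P_{\rm S}\le\sigma.\tag{6}$$

*Remark 3.* The exact value of $P_{\rm S}$ follows from Theorem 1 by inclusion–exclusion. By Theorem 3, each joint violation probability of distinct sources is at most the product of its marginals. Bonferroni's inequalities then show that keeping only sets of at most $k$ sources causes an error of at most $\sigma^{k+1}/(k+1)!$.

## IV. Violation Probabilities in the M/M/1/1 System

In this section every $S_i$ is exponential with the same rate $\mu$. Put $c=\lambda+\mu$ and

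$$K(x,y)=\frac{\lambda\mu}{c}\Big(e^{-c|x-y|/2}-e^{-c(x+y)/2}\Big),\qquad\varphi_{\mathcal I}(y)=\sum_{i\in\mathcal I}q_i\mathbf 1\{y\le w_i\}.$$

**Theorem 4.** *In the multi-source M/M/1/1 bufferless preemptive system, for every $\mathcal I\subset\mathcal N$,*

$$\Pr\{\Delta_i(0)>w_i\ \forall i\in\mathcal I\}=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\mathbb R_+^k}\det[K(y_a,y_b)]_{a,b\le k}\prod_{l=1}^k\varphi_{\mathcal I}(y_l)\,d\mathbf y.\tag{7}$$

*Moreover, $1-P_{\rm S}$ is log-concave on $\Lambda$ for all thresholds.*

*Proof:* Appendix E.

## V. Optimizing Overall Timeliness

We consider three problems:

$$\mathcal P_1:\ \min_{\boldsymbol\lambda\in\Lambda}\max_iP_i^{\rm P}(p_i),\qquad\mathcal P_2:\ \min_{\boldsymbol\lambda\in\Lambda}\max_iP_i^{\rm A}(w_i),\qquad\mathcal P_3:\ \min_{\boldsymbol\lambda\in\Lambda}P_{\rm S}(\boldsymbol\lambda).$$

The first two are the problems of [4].

### A. Maximal Violation Probabilities

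In the next theorem only, the arrival epochs may form any fixed stationary simple point process of intensity $\lambda$, such as a periodic clock with uniform phase. Each epoch is independently assigned to source $i$ with probability $q_i$, and then receives an independent service time with law $F_i$. We assume that every source has a positive reception rate. The model of Section II is a special case.

**Theorem 5.** *In this setting there are random variables $G_i,G_i'\in\{0,1,2,\dots\}$, whose laws do not depend on the allocation, such that*

$$P_i^{\rm A}(w_i)=\mathbb E(1-q_i)^{G_i},\qquad P_i^{\rm P}(p_i)=\mathbb E(1-q_i)^{G_i'}.\tag{8}$$

*Hence $\mathcal P_1$ and $\mathcal P_2$ are convex for all service distributions. In either problem, suppose that no source has violation probability identically one. Then there is a unique optimum, and an allocation is optimal if and only if its $N$ violation probabilities are equal.*

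*Proof:* Appendix F.

For Poisson arrivals, a nearly optimal allocation needs only one scalar equation.

**Corollary 2.** *In the M/G/1/1 system, there is $\gamma\in(0,\lambda\min_iw_i)$ such that the rates*

$$\lambda_i^\circ=\frac{\gamma/w_i}{L_i(\lambda-\gamma/w_i)}$$

*sum to $\lambda$. Both the optimal value of $\mathcal P_2$ and the value attained by $\boldsymbol\lambda^\circ$ lie between $e^{-\gamma}$ and $C^{\rm A}(\max_i\lambda_i^\circ/\lambda)\,e^{-\gamma}$.*

*Proof:* The sum is continuous in $\gamma$, vanishes at zero, and exceeds $\lambda$ at $\gamma=\lambda\min_iw_i$. So $\gamma$ exists. Under $\boldsymbol\lambda^\circ$ we have $\theta_iw_i=\gamma$, and (5) gives the upper bound because $C^{\rm A}$ is increasing. Any allocation has $\lambda_i\le\lambda_i^\circ$ for some $i$. By (8) and (5), that source has violation probability at least $e^{-\gamma}$. ∎

### B. System Violation Probability

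We return to Poisson arrivals. Unlike the marginals, $P_{\rm S}$ has nonzero mixed derivatives. The following estimate shows that the diagonal terms of its Hessian outweigh them.

**Lemma 1.** *Fix a source $i$ and $w>0$, and let $r_k=\Pr\{M_i([0,w])=k\}$. If $r_0\le1/99$, then*

$$r_0+r_1\le19\,r_2,\qquad(r_0+r_1)^2\le102\,r_0r_2.$$

*Proof:* Appendix G.

**Theorem 6.** *Consider the M/G/1/1 system with any $N\ge2$, any fixed total rate, any thresholds and any source-dependent service distributions. The set*

$$\mathcal C=\{\boldsymbol\lambda\in\Lambda:\ \sigma(\boldsymbol\lambda)\le1/99\}$$

*is compact and convex, and it contains every allocation with $P_{\rm S}\le0.01$. The function $P_{\rm S}$ is strictly convex on $\mathcal C$.*

*Consequently, $\{P_{\rm S}\le\varepsilon\}$ is convex for every $\varepsilon\le0.01$. If some allocation has $P_{\rm S}\le0.01$, then $\mathcal P_3$ has a unique global optimum, namely the solution of the convex problem $\min_{\mathcal C}P_{\rm S}$.*

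*Proof:* Appendix H.

For common exponential service, Theorem 4 turns $\mathcal P_3$ into the minimization of the convex function $-\ln(1-P_{\rm S})$, with no condition on the level. No increasing transformation of $P_{\rm S}$ can do this in general.

**Proposition 2.** *There is an M/G/1/1 system with source-dependent service distributions for which $\{\boldsymbol\lambda\in\Lambda:P_{\rm S}\le\varepsilon\}$ is not convex for some $\varepsilon<1$.*

*Proof:* Appendix I.

## VI. Numerical Results

The values below are rounded evaluations of the preceding formulas.

### A. Accuracy of the Bounds

| $q_i$ | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|
| $C^{\rm A}(q_i)$ | 1.04 | 1.11 | 1.30 | 2.55 |
| $C^{\rm P}(q_i)$ | 1.08 | 1.23 | 1.64 | 4.69 |

For a source with at most half of the traffic, the AoI violation probability exceeds $e^{-\theta_iw}$ by less than 31%, whatever the threshold, load and service distribution.

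As a check, take the M/M/1/1 example of [4], with $\mu=1$, $\lambda=0.6$ and $\lambda_1=0.2$. Then $\theta_1\approx0.1367$. The closed form in [4] shows that $e^{\theta_1w}P_1^{\rm A}(w)$ increases from 1 to about 1.103, while $C^{\rm A}(1/3)\approx1.164$.

### B. Allocation with Deterministic Service Times

Let $\lambda=1$, $(S_1,S_2)\equiv(0.5,1)$ and $(w_1,w_2)=(20,40)$. Corollary 2 gives $\gamma\approx8.15$ and $\boldsymbol\lambda^\circ\approx(0.548,0.452)$. The optimal value of $\mathcal P_2$ lies between $2.8\times10^{-4}$ and $4.0\times10^{-4}$. Also $P_{\rm S}(\boldsymbol\lambda^\circ)\le8\times10^{-4}$, so Theorem 6 applies to $\mathcal P_3$.

## VII. Conclusion

For the multi-source preemptive queue with Poisson arrivals and arbitrary service distributions, we obtained joint AoI violation probabilities, sharp marginal bounds and negative association. At a fixed total rate, the min-max allocation problems of [4] are convex for every service distribution. Minimizing the system violation probability reduces to a convex problem whenever a level of 1% is attainable, and at every level for common exponential service.

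The constant 1% has not been optimized. It remains open whether $1-P_{\rm S}$ is log-concave for every service distribution that is common to all sources.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

We use the Mecke formula [22]: for a Poisson process $\eta$ with diffuse intensity measure $m$ and a measurable $h\ge0$,

$$\mathbb E\sum_{y\in\eta}h(y,\eta\setminus\{y\})=\int\mathbb Eh(y,\eta)\,m(dy).$$

Let $Z(x)$ be the probability that no update in $\mathcal B$ is received by time $x$. By (1), $Z(\infty)$ is the required probability.

If some update in $\mathcal B$ is received by time $x$, exactly one of these has the smallest generation time. An update $(i,t,s)\in\mathcal B$ with $t+s\le x$ is that one if and only if two conditions hold:

- no update arrives in $(t,t+s)$;
- no update in $\mathcal B$ generated before $t$ is received by time $t$.

Indeed, the arrival at $t$ discards any earlier update still in service. The two conditions concern disjoint parts of the arrival process and have probabilities $e^{-\lambda s}$ and $Z(t)$. The Mecke formula gives (2).

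Iterating (2) gives (3). The $k$th term integrates over $t_1\le\dots\le t_k$, so its modulus is at most $(\lambda\ell)^k/k!$. For any bounded solution, the remainder obeys the same bound multiplied by $\sup|Z|$. This proves convergence and uniqueness.

For the corollary, take the single interval $[0,w]$ for source $i$. Given $s_1,\dots,s_k$, the admissible generation times have volume $(w-\sum_l s_l)_+^k/k!$. This gives the first formula in (4). The age just before the reception of $(i,t,s)$ is almost surely $s+\Delta_i(t-)$. The variable $\Delta_i(t-)$ depends only on arrivals before $t$, and reception has probability $e^{-\lambda s}$. The Mecke formula therefore gives the second formula.

We record two consequences for later use. First, with $P=P_i^{\rm A}$, (2) reads

$$P(x)=1-\lambda_i\int_0^x\mathbb E\big[e^{-\lambda S_i}P(y-S_i);\,S_i\le y\big]dy,\qquad\text{so}\qquad\hat P(z)=\frac1{z+\lambda_iL_i(\lambda+z)}.\tag{9}$$

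This LT agrees with [4], [5].

Second, take the intervals $[-w_i,0]$ for $i\in\mathcal I$, and write $M_i=M_i([-w_i,0])$. Let $Z_{\mathcal I}(\mathbf x)$ be the series (3) with each $\lambda_i$ replaced by $x_i$ and the factor $e^{-\lambda s}$ unchanged. It is an entire function of $\mathbf x$. Independently relabel each source-$i$ update, with probability $1-u_i$, as belonging to an auxiliary source. This changes neither the total rate nor the set of received updates. Theorem 1 for the relabelled system gives

$$Z_{\mathcal I}(u_1\lambda_1,\dots,u_N\lambda_N)=\mathbb E\prod_{i\in\mathcal I}(1-u_i)^{M_i},\qquad\mathbf u\in(0,1]^N.\tag{10}$$

### B. Proof of Theorem 2

Write $S=S_i$, $L=L_i$ and $P=P_i^{\rm A}$. The function $\phi(\theta)=\lambda_iL(\lambda-\theta)-\theta$ is continuous and convex on $[0,\lambda]$, with $\phi(0)>0$ and $\phi(\lambda)=\lambda_i-\lambda<0$. It therefore has a unique zero $\theta=\theta_i$, and $\phi'(\theta)<0$.

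Let $\tilde S$ have the probability law $(\lambda_i/\theta)e^{-(\lambda-\theta)s}F_i(ds)$. Then

$$\kappa:=\theta\,\mathbb E\tilde S=1+\phi'(\theta)<1.$$

Put $U(x)=e^{\theta x}P(x)$ and $h(x)=\theta\Pr\{\tilde S>x\}$ for $x\ge0$. By (9), for $z>\theta$,

$$\hat U(z)=\frac1{z-\theta+\theta\,\mathbb Ee^{-z\tilde S}}=\frac1{z(1-\hat h(z))}.$$

Since $\int_0^\infty h=\kappa<1$, uniqueness of LTs gives

$$U(x)=1+\sum_{n\ge1}\int_0^xh^{*n}(y)\,dy.\tag{11}$$

Thus $U$ is nondecreasing, $U(0)=1$ and $U(\infty)=1/(1-\kappa)$.

To bound $\kappa$, let $Y=e^{-(\lambda-\theta)S}$. Then $\theta=\lambda_i\mathbb EY$ and $\kappa(\lambda-\theta)=\lambda_i\mathbb E[-Y\ln Y]$. Since $\max_{y>0}y(\kappa-\ln y)=e^{\kappa-1}$,

$$\kappa\lambda=\lambda_i\mathbb E[Y(\kappa-\ln Y)]\le\lambda_ie^{\kappa-1}.$$

Hence $\kappa e^{1-\kappa}\le q_i$, that is, $\kappa\le\bar\kappa(q_i)$. This proves the AoI bounds.

By (4), $P_i^{\rm P}(p)\ge P(p)\ge e^{-\theta p}$. The bound $P(x)\le e^{-\theta x}/(1-\kappa)$ also holds for $x<0$, where $P=1$. Therefore

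$$P_i^{\rm P}(p)\le\frac{e^{-\theta p}\,\mathbb Ee^{\theta T_i}}{1-\kappa},\qquad\mathbb Ee^{\theta T_i}=\frac{L(\lambda-\theta)}{L(\lambda)}=\frac1{\mathbb Ee^{-\theta\tilde S}}\le e^\kappa,$$

where the last step is Jensen's inequality. This proves the PAoI bounds.

If $S\equiv1/\lambda$, then $\kappa=\theta/\lambda$, and the root equation becomes $\kappa e^{1-\kappa}=q_i$. Hence $e^{\theta w}P(w)\to C^{\rm A}(q_i)$. Also $e^{\theta p}P_i^{\rm P}(p)=e^\kappa U(p-1/\lambda)\to C^{\rm P}(q_i)$. ∎

### C. Proof of Proposition 1

Put $Q(w)=e^{\lambda w}P_i^{\rm A}(w)$ and $a(x)=\lambda-\lambda_iF_i(x)\ge0$. By (9), $z\hat Q(z)=1/(1-\hat a(z))$ for $z>\lambda$. This is the LT of the positive measure $A=\delta_0+\sum_{n\ge1}a^{*n}(x)\,dx$.

Let $Q_1,A_1$ be the corresponding objects for $S_i'$. Then

$$\hat Q(z)-\hat Q_1(z)=\lambda_i\,\frac{\mathbb Ee^{-zS_i'}-\mathbb Ee^{-zS_i}}{z^2}\cdot z\hat Q(z)\cdot z\hat Q_1(z).$$

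The fraction is the LT of $D(x)=\mathbb E(x-S_i')_+-\mathbb E(x-S_i)_+\ge0$. Hence $Q-Q_1=\lambda_iD*A*A_1\ge0$ almost everywhere. By continuity, $Q\ge Q_1$ everywhere. ∎

### D. Proof of Theorem 3

Reimer's inequality [17] states that $\Pr(A\,\square\,B)\le\Pr(A)\Pr(B)$ on a finite product of finite probability spaces. Here $\omega\in A\,\square\,B$ if there are two disjoint sets of coordinates such that agreeing with $\omega$ on the first forces $A$, and agreeing with $\omega$ on the second forces $B$.

Take an interval containing all the intervals in question, and divide it into $n$ slots of length $\delta$. Set $\omega_k=0$ if slot $k$ has no arrival. Otherwise let $(i,t,s)$ be its last arrival and set $\omega_k=(i,m)$, where $m=\min\{n+1,\lfloor s/\delta\rfloor+1\}$. The $\omega_k$ are independent and take finitely many values.

Call $\{k,\dots,k+m-1\}\subset\{1,\dots,n\}$ an *$i$-block* if $\omega_k=(i,m)$ and the other slots in this set are empty. Distinct blocks are disjoint, since the only nonempty slot of a block is its first. Let $M_i^n(J)$ count the $i$-blocks whose slots lie in $J$, and define $X_n,X_n'$ from these counts.

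Fix real $a,b$, and let $A=\{f(X_n)>a\}$ and $B=\{g(X_n')>b\}$. Suppose that $\omega\in A\cap B$. Any configuration that agrees with $\omega$ on all its $i$-blocks, $i\in\mathcal I$, retains those blocks. Its counts are at least as large, so it lies in $A$. In the same way, the blocks of the sources in $\mathcal I'$ force $B$. The two sets of slots are disjoint, so $A\cap B\subset A\,\square\,B$. Thus $\Pr(A\cap B)\le\Pr(A)\Pr(B)$. Integrating the difference over $a$ and $b$ gives $\operatorname{Cov}(f(X_n),g(X_n'))\le0$.

Almost surely there are finitely many arrivals in the interval, at distinct times. Almost surely, too, no $t$ or $t+s$ equals an endpoint of one of the intervals $J$, and no $t+s$ equals the arrival time of another update. Hence $(X_n,X_n')=(X,X')$ for all large $n$. Bounded convergence proves the claim for counts.

By (1), $\Delta_i(t)$ is the limit of

$$n^{-1}\sum_{l=1}^{n^2}\mathbf 1\{M_i([t-l/n,t])=0\},$$

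which is a nonincreasing function of counts. Changing the signs of both $f$ and $g$ leaves the covariance unchanged. So the claim for ages follows when $f$ and $g$ are continuous.

It extends to indicators of closed increasing sets $E$, which are limits of $(1-n\operatorname{dist}(\cdot,E))_+$. Every Borel increasing set is approximated in probability from inside by closed increasing sets $E_0+\mathbb R_+^d$ with $E_0$ compact. Integrating over level sets gives the general case. ∎

### E. Proof of Theorem 4

Apply (3) to the intervals $[-w_i,0]$, $i\in\mathcal I$. Write the generation times as $-y_l$, with $0=y_0<y_1<\dots<y_k$. Summing over the source and integrating the service time over $[0,y_l-y_{l-1}]$ gives the factor

$$\varphi_{\mathcal I}(y_l)\,\frac{\lambda\mu}c\big(1-e^{-c(y_l-y_{l-1})}\big).$$

Now $K(x,y)=\frac{\lambda\mu}ce^{-c(x+y)/2}(e^{c\min(x,y)}-1)$. Row subtraction shows that $\det[\beta_{\min(a,b)}]=\prod_l(\beta_l-\beta_{l-1})$ when $\beta_0=0$. Taking $\beta_l=e^{cy_l}-1$, we get

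$$\det[K(y_a,y_b)]=\prod_l\frac{\lambda\mu}c\big(1-e^{-c(y_l-y_{l-1})}\big).$$

Symmetrizing in $\mathbf y$ proves (7).

As an operator on $L^2[0,\max_iw_i]$, $K$ satisfies $0\preceq K\preceq\mathbf I$. It is positive semidefinite because $e^{c\min(x,y)}-1$ is the covariance of a time-changed Brownian motion. It is also a convolution operator minus a positive rank-one operator, and the convolution has norm at most $4\lambda\mu/c^2\le1$.

Partition $[0,\max_iw_i]$ into $n>N$ cells, with every $w_i$ an endpoint. Let $K_n$ be the matrix of $K$ with respect to the normalized indicators of the cells. Let $D_i$ be the diagonal projection onto the cells in $[0,w_i]$, and put $B_i=K_n^{1/2}D_iK_n^{1/2}$. Then $0\preceq B_i\preceq\mathbf I$.

Replacing $K$ in (7) by its averages over products of cells gives $\det(\mathbf I-\sum_{i\in\mathcal I}q_iB_i)$. As the mesh tends to zero, the averaged kernels converge uniformly. Hadamard's bound $k^{k/2}\|K\|_\infty^k$ on the determinants justifies passing to the limit in the series. By inclusion–exclusion, $1-P_{\rm S}$ is therefore the pointwise limit of

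$$R_n(\mathbf q)=\sum_{\mathcal I}(-1)^{|\mathcal I|}\det\Big(\mathbf I-\sum_{i\in\mathcal I}q_iB_i\Big)=\int_{\mathbf 0\le\mathbf x\le\mathbf q}\Psi\Big(\mathbf I-\sum_ix_iB_i\Big)d\mathbf x.$$

Here $\Psi=\partial_{B_1}\cdots\partial_{B_N}\det$ is the iterated directional derivative. The second equality is the fundamental theorem of calculus in each coordinate.

Gårding's theorem [19], applied to the determinant and extended by continuity, states that for positive semidefinite $B_i$, the polynomial $\Psi$ is nonnegative and $\Psi^{1/(n-N)}$ is concave on the positive semidefinite cone. On the convex set $\{(\mathbf x,\mathbf q):\mathbf 0\le\mathbf x\le\mathbf q,\ \sum_iq_i=1\}$, the matrix $\mathbf I-\sum_ix_iB_i$ lies in this cone. So the integrand, extended by zero, is jointly log-concave in $(\mathbf x,\mathbf q)$.

Prékopa's theorem [20] states that integrating out variables preserves log-concavity. Hence $R_n$ is log-concave, and so is its limit. ∎

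### F. Proof of Theorem 5

Attach to each arrival epoch $\tau_n$ independent variables $S_{n,i}\sim F_i$, one for each source. The label of the epoch selects which one is used. Call $n$ *$i$-good* if $S_{n,i}\le\tau_{n+1}-\tau_n$. Every arrival preempts, whatever its label. So epoch $n$ yields a received source-$i$ update exactly when it is $i$-good and has label $i$. The labels are independent of the epochs and of the $S_{n,i}$.

Let $G_i$ count the $i$-good $n$ with $[\tau_n,\tau_n+S_{n,i}]\subset[-w_i,0]$. By (1), a violation means that none of these has label $i$. This proves the first identity in (8).

For an $i$-good $n$, let $G_{i,n}$ count the $i$-good $m<n$ with $\tau_m\ge\tau_n+S_{n,i}-p_i$. Epoch $n$ produces a source-$i$ peak above $p_i$ exactly when it has label $i$ and none of those $m$ does. Thus

$$P_i^{\rm P}(p_i)=\frac{q_i\,\mathbb E\sum_{\tau_n\in[0,1]}\mathbf 1\{n\text{ is }i\text{-good}\}(1-q_i)^{G_{i,n}}}{q_i\,\mathbb E\sum_{\tau_n\in[0,1]}\mathbf 1\{n\text{ is }i\text{-good}\}}.$$

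Cancelling $q_i$ leaves a mixture of the powers $(1-q_i)^k$ with weights independent of the allocation. This is the second identity. Such mixtures are convex in $q_i$, and a maximum of convex functions is convex.

In either problem, let $\psi_i(q_i)$ be the violation probability of source $i$, extended to $[0,1]$ by (8). It is continuous, with $\psi_i(0)=1$. Under the stated hypothesis it is strictly decreasing. On $[\max_i\psi_i(1),1]$, the function $\varepsilon\mapsto\sum_i\psi_i^{-1}(\varepsilon)$ decreases strictly and continuously from a value at least one to zero. It equals one at a unique $\varepsilon^*<1$.

Hence $q_i^*=\psi_i^{-1}(\varepsilon^*)>0$ is the unique equalizing allocation. As in [4], any other allocation has $q_i<q_i^*$ for some $i$, and therefore has a maximum larger than $\varepsilon^*$. ∎

### G. Proof of Lemma 1

We use the notation of Appendix B and rescale time so that $\theta=1$. Then $\mathbb E\tilde S=\kappa<1$. Put $V=U*U$ and $W=U*V$. All three functions are taken to be zero at negative arguments.

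*Step 1: $U(x)/x$ is nonincreasing on $(0,\infty)$.* By (9), $U$ is locally Lipschitz on $[0,\infty)$ and has the right-continuous right derivative

$$U'(x)=U(x)-\mathbb EU(x-\tilde S).$$

Thus $xU'(x)\le U(x)$ for $x\le1$, and the claim holds on $(0,1]$.

Suppose that $(0,x_0]$ is the largest interval on which it holds, with $x_0<\infty$. Then $U(x_0-s)\ge(1-s/x_0)U(x_0)$ for every $s\ge0$; for $s\ge x_0$ the right side is nonpositive. Hence

$$x_0U'(x_0)\le\kappa U(x_0)<U(x_0).$$

By right-continuity, $xU'(x)<U(x)$ on an interval to the right of $x_0$. This contradicts maximality.

Since

$$\frac{V(x)}{x^3}=\int_0^1\frac{U(xy)}x\,\frac{U(x(1-y))}x\,dy,$$

the function $V(x)/x^3$ is nonincreasing. The same substitution shows that $W(x)/x^5$ is nonincreasing.

*Step 2: a lower bound on $W$.* Step 1 gives $V(w-y)\ge(1-y/w)^3V(w)$ for $0\le y\le w$. The functions $U(y)/y$ and $(1-y/w)^3$ are both nonincreasing. Apply Chebyshev's integral inequality with weight $y\,dy$ on $(0,w/2)$, noting that $8\int_0^{1/2}y(1-y)^3dy=13/40$. This yields

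$$W(w)\ge V(w)\int_0^{w/2}U(y)(1-y/w)^3dy\ge\frac{13}{40}V(w)\int_0^{w/2}U(y)\,dy.$$

As $U$ is nondecreasing, $V(w)\le2U(w)\int_0^{w/2}U(y)\,dy$. Therefore

$$W(w)\ge\frac{13}{80}\,\frac{V(w)^2}{U(w)}.\tag{12}$$

*Step 3: the probabilities $r_k$.* By (9) and (10), for $0\le v<1$ the LT of $w\mapsto\mathbb Ev^{M_i([0,w])}$ is $1/(z+(1-v)\lambda_iL(\lambda+z))$. Its coefficient of $v^k$ is $(\lambda_iL(\lambda+z))^k\hat P(z)^{k+1}$. Inverting, with $\tilde S_1,\tilde S_2$ independent copies of $\tilde S$, we obtain

$$r_0=e^{-w}U(w),\qquad r_1=e^{-w}\mathbb EV(w-\tilde S_1),\qquad r_2=e^{-w}\mathbb EW(w-\tilde S_1-\tilde S_2).$$

These hold for every $w>0$, because both sides are continuous. For the left sides, this is because a reception at a fixed time has probability zero.

Let $b=e^{-w}V(w)=\int_0^wP(x)P(w-x)\,dx$. Since $V$ is nondecreasing, $r_1\le b$. The event $M_i([0,w])=0$ implies the independent events $M_i([0,x])=0$ and $M_i([x,w])=0$. So $P(x)P(w-x)\ge r_0$, and $b\ge wr_0$.

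Let $m=\mathbb E\min(\tilde S,w)\in[0,1]$. The first term of the series in (11) gives $U(w)\ge1+m$. Using $\ln(1+m)\ge m\ln2$, we get

$$w=\ln\frac{U(w)}{r_0}\ge\ln99+\ln(1+m)\ge m\ln198.$$

In particular, $w>9/2$ and $2m/w<0.38$. By Step 1 and Jensen's inequality,

$$\mathbb EW(w-\tilde S_1-\tilde S_2)\ge W(w)\,\mathbb E\Big(1-\frac{\min(\tilde S_1,w)+\min(\tilde S_2,w)}w\Big)_+^5\ge0.62^5\,W(w).$$

Since $0.62^5\cdot13/80>1/68$, (12) gives $b^2\le68\,r_0r_2$.

Finally, $r_0\le2b/9$. Hence $r_0+r_1\le11b/9$ and $b\le(136/9)r_2$. It follows that

$$r_0+r_1\le\frac{1496}{81}r_2\le19r_2,\qquad(r_0+r_1)^2\le\frac{121\cdot68}{81}r_0r_2\le102\,r_0r_2.\qquad∎$$

### H. Proof of Theorem 6

By (8), $\sigma$ extends to a continuous convex function on the closure of $\Lambda$, and it is at least one when some $\lambda_i=0$. So $\mathcal C$ is compact and convex. If $P_{\rm S}\le0.01$, then (6) gives $\sigma\le\ln(100/99)\le1/99$.

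Let $R=\sum_{\mathcal I}(-1)^{|\mathcal I|}Z_{\mathcal I}$. This entire function equals $1-P_{\rm S}$ on $\Lambda$. Fix $\boldsymbol\lambda\in\mathcal C$. By (10),

$$R(u_1\lambda_1,\dots,u_N\lambda_N)=\mathbb E\prod_i\big(1-(1-u_i)^{M_i}\big).$$

The counts are bounded by a Poisson variable, so we may differentiate under the expectation, from the left at $\mathbf u=\mathbf 1$. At $u=1$, the function $1-(1-u)^M$ has value $\mathbf 1\{M\ge1\}$, first derivative $\mathbf 1\{M=1\}$ and second derivative $-2\cdot\mathbf 1\{M=2\}$.

Put $H_{ij}=-\lambda_i\lambda_j\,\partial_i\partial_jR(\boldsymbol\lambda)$ and $E_i=\{M_l\ge1\text{ for all }l\ne i\}$. Then, for $j\ne i$,

$$H_{ii}=2\Pr\{M_i=2,\ E_i\},\qquad H_{ij}=-\Pr\{M_i=M_j=1,\ M_l\ge1\text{ for all }l\}.$$

Write $r_{i,k}=\Pr\{M_i=k\}$ and $\pi_i=r_{i,0}+r_{i,1}$. Lemma 1 applies to every source, since $r_{i,0}\le\sigma\le1/99$. By Theorem 3,

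$$|H_{ij}|\le\Pr\{M_i\le1,M_j\le1\}\le\pi_i\pi_j.$$

Theorem 3 also shows that the decreasing event $\{M_i\le2\}$ and the increasing event $E_i$ are nonnegatively correlated. Since $\Pr(E_i)\ge98/99$ and $\pi_i\le19r_{i,2}$,

$$\frac{H_{ii}}2\ge\Pr\{M_i\le2,E_i\}-\pi_i\ge\frac{98}{99}(\pi_i+r_{i,2})-\pi_i\ge\frac{79}{99}r_{i,2}.$$

Thus $H_{ii}\ge d_i:=\frac32r_{i,2}$. We have $d_i>0$, because $19r_{i,2}\ge r_{i,0}>0$ by (5). The second inequality of Lemma 1 gives

$$\sum_i\frac{\pi_i^2}{d_i}\le68\sum_ir_{i,0}\le\frac{68}{99}.$$

For $\mathbf v\ne\mathbf 0$, the Cauchy–Schwarz inequality now yields

$$\mathbf v^{\mathsf T}H\mathbf v\ge\sum_id_iv_i^2-\Big(\sum_i\pi_i|v_i|\Big)^2\ge\frac{31}{99}\sum_id_iv_i^2>0.$$

So the Hessian of $1-R$ is positive definite throughout $\mathcal C$, and $P_{\rm S}$ is strictly convex there. The remaining statements follow because $\mathcal C$ is compact and $P_{\rm S}>0.01$ on $\Lambda\setminus\mathcal C$. ∎

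### I. Proof of Proposition 2

Take $2n+1$ sources and $0<x<1$.

- Source 1 has rate 1, threshold 21 and service time in $\{11,20\}$.
- Another $n$ sources have rate $x$, threshold 21 and zero service time.
- The last $n$ sources have rate $1-x$, threshold 22 and zero service time.

The total rate is $\lambda=n+1$, so $x$ parametrizes a segment in $\Lambda$.

At most one received update of source 1 fits in $[-21,0]$. Given one with service time $d$, every other source meets its threshold exactly when it has an arrival in the remaining part of its own window. The Mecke formula gives

$$1-P_{\rm S}=\sum_{d\in\{11,20\}}\Pr\{S_1=d\}\,(21-d)\,e^{-\lambda d}\,\psi_d(x)^n,$$

where

$$\psi_d(x)=\big(1-e^{-(21-d)x}\big)\big(1-e^{-(22-d)(1-x)}\big).$$

Each $\psi_d$ is strictly log-concave and has a unique maximizer $x_d\in(0,1)$. At $x=0.53$, the logarithmic derivatives for $d=11$ and $d=20$ are

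$$\frac{10}{e^{5.3}-1}-\frac{11}{e^{5.17}-1}<0\qquad\text{and}\qquad\frac1{e^{0.53}-1}-\frac2{e^{0.94}-1}>0.$$

Hence $x_{11}<0.53<x_{20}$.

For each $n$, choose the law of $S_1$ so that the two summands have the same maximum $\beta>0$. Then $1-P_{\rm S}\ge\beta$ at both $x_{11}$ and $x_{20}$. At their midpoint, $1-P_{\rm S}\le2\beta\rho^n$ for some $\rho<1$ independent of $n$. For large $n$, the set $\{P_{\rm S}\le1-\beta\}$ is therefore not convex. ∎
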